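\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Exact recovery in the double sparse model with crossed groups:\\ sharp statistical and low-degree signal conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the double sparse model, a partition of the variables into groups lowers the signal strength needed for exact support recovery, and a fast algorithm realizes the gain. This paper studies two crossed partitions: the coefficients form an $m\times m$ array with few active rows, few active columns, and few nonzero entries where they meet. We take Gaussian noise and an orthogonal design, and let the sparsity levels and the group-wise signal strength scale as powers of $m$. We find, with exact constants, the minimax signal thresholds for recovering the active groups and for recovering the support. For each time budget $\exp(O(m^\delta\log m))$, polynomial time included, we give an algorithm that recovers the groups of every support pattern above an explicit boundary. Below the same boundary, no function of coordinate degree $m^\delta$ beats the zero selector in Bayes risk, for a suitable prior and power loss. At $\delta=0$ the boundary is a deformation of the Ingster--Donoho--Jin boundary, and it is also sharp for the usual mean-square low-degree testing criterion. It can exceed the minimax threshold for support recovery by an arbitrarily large factor. Under the log-density conjecture, an unbounded gap holds for all polynomial-time algorithms. The upper bounds, and the minimax and conditional lower bounds, extend to Gaussian designs under explicit sample size conditions.
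\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the linear model
\begin{equation}\label{model}
Y=X\operatorname{vec}(\beta^*)+\sigma\xi\in\mathbb R^n,\qquad \xi\sim N(0,I_n),
\end{equation}
where the $p=m^2$ coefficients form an array $\beta^*\in\mathbb R^{m\times m}$. Each row and each column is a group, so every coefficient lies in two groups. This occurs when coefficients link predictors to responses, or the levels of one factor to those of another. A group is \emph{active} if it contains a nonzero entry. We impose the element-wise and group-wise signal conditions of Liu, Li, Zhang and Yin \cite{LLZY} on both partitions:
\begin{equation}\label{space}
\Theta=\left\{\beta\ \left|\ \begin{aligned}&\text{at most $s$ rows and at most $s$ columns are active},\quad \|\beta\|_0\le ss_0,\\
&|\beta_{ij}|\ge a\text{ on the support},\quad \|\beta_G\|_2\ge b\text{ for every active group }G\end{aligned}\right.\right\}.
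\end{equation}
The pattern of nonzero entries is otherwise arbitrary. Throughout, $m\to\infty$ and
\begin{equation}\label{scale}
s=\lfloor m^\alpha\rfloor,\quad s_0=\lfloor m^\nu\rfloor,\quad a^2=\frac{2r\sigma^2\log m}{n},\quad b^2=\frac{m^\gamma\sigma^2}{n},
\end{equation}
with fixed $0<\gamma\le\nu<\alpha<1$ and $r>0$. Thus an active group may consist of about $m^\gamma$ entries of minimal size.

With rows as the only groups, the signal condition of \cite{LLZY} contains the logarithm of the number $sm$ of variables in the active groups. Crossing the partitions leaves only $s^2$ such variables, which suggests that $\log m$ can be replaced by $\log s$. We show that this is true statistically, and we determine how much computation the gain appears to require.

\subsection{Related work}
\paragraph{Double sparse model}
For one partition, minimax estimation rates are attained by the sparse group Lasso \cite{CZZ} and by double sparse iterative hard thresholding \cite{ZLLY}. A two-stage version of the latter recovers the support under element-wise and group-wise signal conditions, with lower bounds of the same order for each condition separately \cite{LLZY}. These methods rely on disjoint groups, for which thresholding can be done one group at a time.

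\paragraph{Support recovery}
Sharp thresholds for unstructured sparsity were found in \cite{BNST}; see \cite{BMNT} for groups and \cite{NT} for Gaussian designs. Whether a single group is active is the sparse detection problem of Ingster \cite{Ing} and Donoho and Jin \cite{DJ}. A \emph{filled} submatrix has been studied statistically \cite{BIS,KC,GM} and computationally \cite{MW}. In \eqref{space} the block is almost empty, and its support is itself a target.

\paragraph{Planted dense subgraphs}
Thresholding the data turns our problem into a planted graph problem. Bhaskara et al.\ \cite{BCCFV} detect a planted subgraph, by searching for small witnesses, when its log-density exceeds that of the ambient random graph. This is conjectured to be optimal in polynomial time; see also \cite{CDK}. Dhawan, Mao and Wein \cite{DMW} proved the matching low-degree bound for testing. Low-degree bounds for estimation are developed in \cite{SchW,SoW}, and subexponential trade-offs for sparse PCA in \cite{DKWB}. The graph results concern one pair of edge probabilities. Gaussian data give a graph at every threshold level, all with the same hidden vertices, and a lower bound must handle these graphs jointly. An upper bound over \eqref{space} must find every vertex of an arbitrary planted pattern.

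\medskip
These results leave the following questions.
\begin{quote}
With crossed groups, what signal strength is necessary and sufficient for exact recovery? Can it be reached in polynomial time? If not, how does the required signal depend on the running time?
\end{quote}

\subsection{Main contribution}
For $0\le\delta\le\alpha$, define
\begin{equation}\label{thresholds}
r_e=\big(\sqrt{2\alpha}+\sqrt{\alpha+\nu}\big)^2,\qquad
r_g(\delta)=\max_{0<\theta\le1/2}\ \frac{1-\theta}{\theta}\Big(\min\{\theta,\ \alpha-(1-\theta)\delta\}-\gamma\Big)_+ .
\end{equation}
The function $r_g$ is nonincreasing. With $\theta_0=\min\{\alpha,\sqrt\gamma,1/2\}$, its endpoints are
\begin{equation}\label{ends}
r_g(0)=(1-\theta_0)\Big(1-\frac\gamma{\theta_0}\Big)_+,\qquad
r_g(\alpha)=\begin{cases}(\sqrt\alpha-\sqrt\gamma)^2,&\gamma\le\alpha/4,\\ (\alpha/2-\gamma)_+,&\gamma>\alpha/4.\end{cases}
\end{equation}
For an orthogonal design and the scaling \eqref{scale}, we prove the following.
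\begin{enumerate}
\item The minimax threshold is $r_g(\alpha)$ for the active groups and $r_e$ for the support (Theorems \ref{upper} and \ref{minimax}).
\item If $r>r_g(\delta)$, the active groups can be recovered in time $\exp(O(m^\delta\log m))$, uniformly over $\Theta$. So can the support if also $r>r_e$ (Theorem \ref{upper}).
\item If $r<r_g(\delta)$, functions of coordinate degree $m^\delta$ cannot identify the active groups, in the sense of Theorem \ref{lowdeg}. This matches the algorithm for every $\delta$.
\item Under the log-density conjecture, every polynomial-time algorithm fails below a smaller explicit boundary, which can still exceed $r_e$ by an arbitrary factor (Theorem \ref{reduction}).
\end{enumerate}
Table \ref{tab} collects the thresholds. For example, let $\gamma=\nu=\alpha/2$ and $\alpha\downarrow0$. Then $r_e\to0$, while $r_g(0)\to1/2$. The minimax condition is of order $a^2\asymp\sigma^2(\log s)/n$, but the polynomial-time boundary stays at $a^2\approx\sigma^2(\log m)/n$.

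\begin{table}[ht]\centering
\caption{Critical values of $r$. The first column is sharp among all selectors. The other two are attained by Algorithm \ref{alg}, and $r_g$ is matched by low-degree lower bounds.}\label{tab}
\medskip
\begin{tabular}{lccc}\toprule
&Any selector&Time $\exp(O(m^\delta\log m))$&Polynomial time\\\midrule
Active groups&$r_g(\alpha)$&$r_g(\delta)$&$r_g(0)$\\
Support&$r_e$&$\max\{r_e,r_g(\delta)\}$&$\max\{r_e,r_g(0)\}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{sec:alg} presents the algorithm, Section \ref{sec:low} the lower bounds, and Section \ref{sec:gauss} the extension to Gaussian designs. Section \ref{sec:con} discusses what remains open. The proofs are in Appendices \ref{appA}--\ref{appC}.

\subsection{Notations and preliminaries}
The noise level $\sigma$ is known. Except in Section \ref{sec:gauss}, we assume $X^\top X=nI_p$. Then \eqref{model} reduces to
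\begin{equation}\label{seq}
W=B+Z,\qquad B=\sqrt n\,\beta^*/\sigma,\qquad Z_{ij}\ \text{i.i.d. }N(0,1),
\end{equation}
and we write $B\in\Theta$ for $\beta^*\in\Theta$. The nonzero entries of $B$ have modulus at least $\tau=\sqrt{2r\log m}$.

Let $V$ be the set of the $2m$ groups. We view each entry as an edge joining its row to its column. The support $S^*$ is then a bipartite graph on the set $V^*\subseteq V$ of active groups. Put $\eta_v=\one(v\in V^*)$. For an array $H$ and $U\subseteq V$, let $H(U)$ be the sum of the entries with both endpoints in $U$, and $H(v,U)$ the sum of those joining $v$ to $U$. For an edge set $E$, let $V(E)$ be its set of endpoints.

We write $\bar\Phi$ for the standard normal upper tail. The constants $c,C>0$ depend only on fixed parameters. ``With high probability'' means with probability tending to one, uniformly over $\Theta$. Selectors may be randomized, and running time counts operations on real numbers.

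\section{The pack-and-grow algorithm and exact recovery}\label{sec:alg}
\subsection{The algorithm}
A single active row may be undetectable by itself. However, the active rows and columns together contain small sets with more large entries than noise can produce. Algorithm \ref{alg} collects disjoint sets of this kind, and then adds the groups that are strongly connected to them. Each stage uses a fresh random layer of entries. Discarding a constant fraction of the entries does not change any exponent, so this splitting has no effect on the boundary.

\begin{algorithm}[ht]
\caption{Pack and grow}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $W$, $s$, a level $q$, a search size $u$, thresholds $\rho$ and $\lambda$, a number of rounds $L$
\STATE Draw a standard Gaussian array $Z'$. With $\omega=1/\log m$, put $W'=\sqrt\omega\,W-\sqrt{1-\omega}\,Z'$ and $W''=\sqrt{1-\omega}\,W+\sqrt\omega\,Z'$.
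\STATE \emph{Seed.} Let $A^\circ$ be the set of groups containing an entry with $|W'_e|>\sqrt{6\log m}$. Put $A=A^\circ$.
\STATE Give each entry an independent uniform label in $\{0,\dots,L+1\}$. With $p_0=2\bar\Phi(\sqrt{2q\log m})$, put
\[H^{(l)}_e=\one(e\text{ has label }l)\,\big\{\one(|W''_e|>\sqrt{2q\log m})-p_0\big\}.\]
\STATE \emph{Pack.} Call $U\subseteq V$ \emph{dense} if $1\le|U|\le u$ and $H^{(0)}(U)\ge\rho|U|$. While $V\setminus A$ contains a dense set, add a smallest one to $A$.
\STATE \emph{Grow.} For $l=1,\dots,L$, replace $A$ by $A\cup\{v:H^{(l)}(v,A)\ge\lambda\}$.
\STATE \emph{Clean.} Put $\hat V=A^\circ\cup\{v:H^{(L+1)}(v,A)\ge\lambda\}$.
\ENSURE $\hat V$, and the set $\hat S$ of entries with both endpoints in $\hat V$ and $|W_e|>2\sqrt{\log s}$
\end{algorithmic}
\end{algorithm}

When $(\alpha-\delta)/(1-\delta)>1/2$, we replace lines 4 and 5 by $A=V$. The algorithm then tests each group separately.

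\subsection{Recovery guarantee}
\begin{theorem}[Sufficient signal conditions]\label{upper}
Assume \eqref{scale} and \eqref{seq}. Let $\delta\in[0,\alpha]$ and $r>r_g(\delta)$. With the tuning parameters of Appendix \ref{tuning}, Algorithm \ref{alg} runs in time $\exp(O(m^\delta\log m))$ and satisfies
\[\sup_{B\in\Theta}\Prob_B(\hat V\ne V^*)\to0.\]
If also $r>r_e$, then $\sup_{B\in\Theta}\Prob_B(\hat S\ne S^*)\to0$.
\end{theorem}

For $\delta=0$ the running time is polynomial, with an exponent that depends on the distance to the boundary. Since $r_g(\alpha)<\alpha<r_e$, the choice $\delta=\alpha$ recovers the support whenever $r>r_e$. Least squares on $\hat S$ then equals the oracle estimator with high probability.

\begin{remark}[Interpretation of the boundary]
Thresholding at $\sqrt{2q\log m}$ leaves a null group with about $m^{1-q}$ entries. An active group keeps at least about $m^{g(q)}$ support entries, where
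\begin{equation}\label{g}
g(q)=\gamma-(\sqrt q-\sqrt r)_+^2 .
\end{equation}
Testing one group at a time needs $g(q)>(1-q)/2$. Optimizing over $q$ gives the Ingster--Donoho--Jin boundary. Bounded-size dense sets are informative as soon as $g(q)>\alpha(1-q)$, which is the log-density condition of \cite{BCCFV}. Thus $r_g(0)$ is the classical boundary with $1/2$ replaced by $\min\{\alpha,1/2\}$. It is strictly lower when $\alpha<\min\{\sqrt\gamma,1/2\}$. For $\alpha=0.04$ and $\gamma=\nu=0.02$, testing groups separately needs $r>0.737$, the polynomial-time boundary is $0.48$, and $r_e\approx0.279$.
\end{remark}

\section{Lower bounds of exact recovery}\label{sec:low}
\subsection{Minimax lower bounds}
\begin{theorem}[Necessary signal conditions]\label{minimax}
Assume \eqref{scale} and \eqref{seq}.
\begin{enumerate}
\item[(a)] If $r<r_g(\alpha)$, then $\inf_{\hat V}\sup_{B\in\Theta}\Prob_B(\hat V\ne V^*)\to1$.
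\item[(b)] If $r<r_e$, then $\inf_{\hat S}\sup_{B\in\Theta}\Prob_B(\hat S\ne S^*)\to1$.
\end{enumerate}
\end{theorem}
Both bounds hold because some group or entry remains ambiguous even when the rest of the block is revealed. The obstruction in the next subsection is the cost of finding the block. Since $S^*$ determines $V^*$, an obstruction to group recovery also obstructs support recovery.

\subsection{Low-degree lower bounds}
\begin{definition}[Coordinate degree; see \cite{Kun}]
A function $f(W)$ has coordinate degree at most $D$ if it is a finite sum of functions, each depending on at most $D$ entries of $W$ and square integrable when $B=0$.
\end{definition}
This class contains all polynomials of degree $D$, also after arbitrary square-integrable transformations of the individual entries. In particular, it contains weighted subgraph counts that mix different threshold levels. Degree $D$ is the customary proxy for running time $\exp(D)$, up to logarithmic factors in the exponent.

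For $\alpha'\in(\gamma,\alpha]$, define a prior $\Pi_{\alpha'}$ as follows. Mark each group independently with probability $\pi=m^{\alpha'-1}/2$. An entry whose two groups are marked equals $\tau$ with probability $\epsilon=m^{\gamma-\alpha'}$, independently. All other entries are zero. Chernoff bounds give $\Pi_{\alpha'}(\Theta)\to1$. We write $\E_\Pi$ for expectation under the prior and the noise, and $\E_0$ for expectation when $B=0$.

\begin{theorem}[Sharp low-degree boundary]\label{lowdeg}
Assume \eqref{scale} and \eqref{seq}. Let $\delta\in[0,\alpha]$ and $r<r_g(\delta)$. There are constants $\alpha'\in(\gamma,\alpha]$, $k\ge2$ and $\zeta>0$ such that, for $\Pi=\Pi_{\alpha'}$, the following hold uniformly over $f$ of coordinate degree at most $m^{\delta+\zeta}$.
\begin{enumerate}
\item[(a)] For every group $v$,
\[\E_\Pi|f(W)-\eta_v|^k\ge(1-o(1))\,\Prob_\Pi(\eta_v=1).\]
\item[(b)] Suppose that $\delta=0$, or that $\alpha\le\min\{\sqrt\gamma,1/2\}$. There is an event $\mathcal E\subseteq\{B\in\Theta\}$, not depending on $f$, with $\Prob_\Pi(\mathcal E)\to1$ and
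\[\big|\E_\Pi(f\mid\mathcal E)-\E_0f\big|\le o(1)\sqrt{\operatorname{Var}_0f}.\]
\end{enumerate}
\end{theorem}

The right side of (a) is the risk of the zero selector, and for $\{0,1\}$-valued $f$ the loss is the Hamming loss. Part (b) is the standard mean-square criterion for failure of low-degree tests. It applies to recovery because $0\in\Theta$, so a successful selector gives the test $\one(\hat V\neq\emptyset)$.

\begin{remark}[The proof technique]
The second moment of the likelihood ratio does not give the boundary when the maximizer $\theta$ in \eqref{thresholds} is below $1/2$. We use the moment of order $\kappa=1/(1-\theta)\in(1,2]$, which treats all threshold levels at once. The exponent $k=1/\theta$ in (a) is its conjugate. The reduction to connected subgraphs in (a) is modeled on \cite{SchW,SoW}, and the conditioning in (b) on \cite{DMW}.
\end{remark}

\subsection{A reduction from planted dense subgraph}
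Theorem \ref{lowdeg} concerns a class of functions and is not a lower bound on running time. We complement it with a reduction. In the problem $\mathrm{PDS}(\alpha,q,c)$, one observes a graph on $N$ vertices. Under the null it is $G(N,N^{-q})$. Under the alternative, each vertex is marked with probability $N^{\alpha-1}$, and the edge probability between marked vertices is raised to $N^{-c}$. We use the log-density conjecture \cite{BCCFV,CDK,DMW} in the following form: \emph{if $\alpha<1/2$, $0<q<1$ and $\alpha q<c<\min\{\alpha,q\}$, no randomized polynomial-time test has both error probabilities tending to zero.}

\begin{theorem}[Conditional lower bound]\label{reduction}
Assume \eqref{scale}, \eqref{seq} and the log-density conjecture. If $\alpha<1/2$ and
\begin{equation}\label{redcond}
r+2\sqrt{r(\alpha+\gamma)}<1-\gamma/\alpha,
\end{equation}
then no polynomial-time selector recovers $V^*$, or $S^*$, with high probability.
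\end{theorem}
As $\alpha\downarrow0$ with $\gamma/\alpha$ fixed, the boundary in \eqref{redcond} and $r_g(0)$ both tend to $1-\gamma/\alpha$, while $r_e\to0$. In this limit the reduction recovers the constant of Theorem \ref{upper}.

\section{Gaussian designs}\label{sec:gauss}
The thresholds persist when there are fewer observations than coefficients.

\begin{theorem}\label{gauss}
Assume \eqref{model} and \eqref{scale}. Let $X$ have i.i.d.\ $N(0,1)$ entries, independent of $\xi$, with $n$ at most polynomial in $m$.
\begin{enumerate}
\item[(a)] If $n/(ss_0\log m)\to\infty$, Theorem \ref{upper} holds after a polynomial-time preprocessing step.
\item[(b)] If $n/(ss_0\log m)^2\to\infty$, Theorems \ref{minimax} and \ref{reduction} hold.
\end{enumerate}
\end{theorem}
Both parts allow $n=o(p)$ whenever $\alpha+\nu<1$. This covers all parameters with $r_g(0)>r_e$, since that inequality forces $\alpha<(1+\sqrt2)^{-2}$.

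\section{Conclusion and discussion}\label{sec:con}
A second, crossed partition lowers the minimax signal strength for support recovery to the order of $\sigma\sqrt{(\log s)/n}$. When few groups are active, our lower bounds indicate that most of this gain requires more than polynomial time. In the regime \eqref{scale}, the single curve $r_g(\delta)$ describes both our algorithm and the low-degree barrier, from polynomial time to exhaustive search.

Several questions remain. The reduction does not reach $r_g(0)$ for fixed $\alpha$. Outside the range of Theorem \ref{lowdeg}(b), we have the lower bound in $k$-th power loss but not in mean square. The algorithm uses the exponents $\alpha,\gamma,r$, and we have not treated unbalanced arrays or more than two partitions.

\appendix
\section{Proof of the upper bound}\label{appA}
We use one result from extremal graph theory.

\begin{lemma}[Janzer, Sudakov and Tomon \cite{JST}]\label{jst}
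Fix $\rho'>1$ and $\zeta'>0$. There are constants $C$ and $T$ such that the following holds for large $\lambda$. Every graph with at most $N$ vertices and average degree at least $\lambda$ has a nonempty vertex set $U$ that spans at least $\rho'|U|$ edges and satisfies
\[|U|\le\big(1+N\lambda^{-\rho'/(\rho'-1)}\big)(\log\lambda)^C .\]
If $\lambda\ge N^{1-1/\rho'+\zeta'}$, there is such a set with $|U|\le T$.
\end{lemma}

\subsection{Choice of the tuning parameters}\label{tuning}
Put $\alpha_\delta=(\alpha-\delta)/(1-\delta)$. For $q\in[0,1]$, let
\[h(q)=\begin{cases}\max\{\alpha-(\delta+q)/2,\ \alpha_\delta(1-q)\},&\alpha_\delta\le1/2,\\(1-q)/2,&\alpha_\delta>1/2.\end{cases}\]
In both cases $h$ is convex and $h(q)\ge\max\{0,(\alpha-q)/2\}$.

\begin{lemma}\label{dual}
If $r>r_g(\delta)$, then $g(q)>h(q)$ for some $q\in(0,1)$, where $g$ is given by \eqref{g}.
\end{lemma}
\begin{proof}
Direct minimization gives $g(q)=\min_{0\le\theta<1}\{\gamma+\theta r/(1-\theta)-\theta q\}$. By the minimax theorem,
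\[\max_{q\in[0,1]}\{g(q)-h(q)\}=\inf_{0\le\theta<1}\Big\{\gamma+\frac{\theta r}{1-\theta}-h^*(\theta)\Big\},\qquad h^*(\theta)=\min_{q\in[0,1]}\{h(q)+\theta q\}.\]
The slopes of $h$ lie in $[-1/2,0]$. Hence $h^*$ is constant for $\theta\ge1/2$, and the infimum is attained in $[0,1/2]$. On this interval
\[h^*(\theta)=\min\{\theta,\ \alpha-(1-\theta)\delta\}.\]
Indeed, if $\alpha_\delta\le1/2$ the minimum over $q$ is attained at $q=1$ or at the corner $q=\delta$. If $\alpha_\delta>1/2$, both sides equal $\theta$. The expression in braces equals $\gamma>0$ at $\theta=0$, and it is positive on $(0,1/2]$ because $r>r_g(\delta)$. By continuity we can take $q\in(0,1)$.
\end{proof}

Fix such a $q$, and fix $\gamma_1$ with $h(q)<\gamma_1<g(q)$. Put
\[\lambda=m^{\gamma_1},\qquad \zeta=\{g(q)-\gamma_1\}/2,\qquad L=\lceil4/\zeta\rceil .\]
If $\alpha_\delta\le1/2$, we also need $u$ and $\rho$.

\emph{Case I: $q\le\delta$.} Take $u=\lceil m^\delta\rceil$ and $\rho=m^{\rho_0}$, where
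\[(\delta-q)/2<\rho_0<\gamma_1+\delta-\alpha .\]
This is possible because $\gamma_1>\alpha-(\delta+q)/2$.

\emph{Case II: $q>\delta$.} Take constants $\rho,\rho'$ with
\begin{equation}\label{rho}
\frac{1-\delta}{q-\delta}<\rho<\rho',\qquad(\alpha-\delta)(1-1/\rho')<\gamma_1 .
\end{equation}
This is possible because $\gamma_1>\alpha_\delta(1-q)$. Take $u=\lceil m^\delta\rceil$ if $\delta>0$. If $\delta=0$, choose $\zeta'>0$ with $\alpha(1-1/\rho'+\zeta')<\gamma_1$, and let $u$ be the constant $T$ of Lemma \ref{jst}.

The packing step has at most $2m$ iterations, and each examines at most $(2m+1)^u$ sets. This gives the stated running time.

\subsection{Seeds and layers}
The proof below uses only that nonzero entries of $B$ have modulus at least $(1-o(1))\tau$ and that active groups have norm at least $m^{\gamma/2}/2$.

The arrays $W'$ and $W''$ are independent, with means $\sqrt\omega B$ and $\sqrt{1-\omega}B$ and standard Gaussian noise. With high probability, all the noise in $W'$ is at most $\sqrt{6\log m}$ in modulus. Then $A^\circ\subseteq V^*$, and $A^\circ$ contains every group that has an entry with $|B_e|\ge5\log m$. Every other active group has at least $m^\gamma/(100\log^2m)$ support entries. By a Chernoff bound, with high probability,
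\begin{equation}\label{labels}
\text{each }v\in V^*\setminus A^\circ\text{ has at least }m^{\gamma-o(1)}\text{ support entries of each label.}
\end{equation}
Let $p_e=\Prob(|W''_e|>\sqrt{2q\log m})$. Off the support, $p_e=p_0\le m^{-q}$. On the support, Gaussian tail bounds give $p_e\ge m^{g(q)-\gamma-o(1)}$. Since $g(q)-\gamma>-q$,
\begin{equation}\label{excess}
p_e-p_0\ge m^{g(q)-\gamma-o(1)}\qquad(e\in S^*).
\end{equation}

\subsection{The packing step}
\begin{lemma}\label{pack}
Let $\alpha_\delta\le1/2$. There is a constant $c>0$ such that, with high probability:
\begin{enumerate}
\item[(i)] every dense set $U$ with no dense proper subset satisfies $|U\cap V^*|\ge c|U|$;
\item[(ii)] every nonempty $U\subseteq V^*$ that spans at least $m^{\gamma-\zeta}|U|$ support entries contains a dense set.
\end{enumerate}
\end{lemma}
\begin{proof}
In Case I we use the following consequence of Bernstein's inequality. Suppose that each set $U$ of size $w\le u$ is assigned a sum of at most $w^2$ independent centered variables, bounded by $1$ and of variance at most $p_0$. There are at most $(2m)^w$ such sets. So, with high probability, all these sums have modulus at most
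\begin{equation}\label{bern}
Cw\big(\sqrt{up_0\log m}+\log m\big)=o(\rho w),
\end{equation}
where the last step uses $\rho_0>(\delta-q)/2\ge0$.

(i) Let $U'=U\cap V^*$ and $w=|U|$, and suppose $|U'|<cw$. The set $U'$ is not dense, so
\begin{equation}\label{nullpart}
H^{(0)}(U)-H^{(0)}(U')\ge\rho(1-c)w .
\end{equation}
The left side involves only entries outside $S^*$. In Case I, take $c=1/2$; then \eqref{nullpart} contradicts \eqref{bern}. In Case II, choose $c$ so that $\rho_1=\rho(1-c)>(1-\delta)/(q-\delta)>1$. Then \eqref{nullpart} requires at least $\rho_1w$ of at most $w^2$ null entries to exceed the level. The probability that this occurs for some $U$ of size $w\le u$ is at most
\[\Big(\frac{2\mathrm em}{w}\Big)^w(\mathrm e\,wp_0)^{\rho_1w}\le\big(Cm^{1-\delta-\rho_1(q-\delta)}\big)^w .\]
The exponent of $m$ is negative, so the sum over $w\ge1$ tends to zero.

(ii) On an enlarged probability space, write $\one(|W''_e|>\sqrt{2q\log m})=I_e+J_e$. Here $I_e$ and $J_e$ are Bernoulli variables with means $p_0$ and $p_e-p_0$, and the pairs are independent over $e$. Let $\mathcal G$ be the graph of entries with label $0$ and $J_e=1$.

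For $U$ as in (ii), the number of edges of $\mathcal G$ in $U$ has mean at least $m^{\gamma_1+\zeta-o(1)}|U|$, by \eqref{excess}. It is therefore at least $\lambda|U|$, except with probability $\mathrm e^{-\lambda|U|}$. By a union bound this holds for all such $U$ with high probability. Recall that $|U|\le2s$.

In Case I, put $w=\min\{u,|U|\}$. Averaging over the subsets of $U$ of size $w$ gives one, $U_1$, that spans at least
\[\frac{\lambda w^2}{2|U|}\ge\lambda w\min\Big\{\frac12,\frac u{4s}\Big\}\ge2\rho w\]
edges of $\mathcal G$. By \eqref{bern}, the variables $I_e-p_0$ contribute $o(\rho w)$ to $H^{(0)}(U_1)$. So $U_1$ is dense.

In Case II, Lemma \ref{jst} with $N=2s$ gives a nonempty $U_1\subseteq U$ spanning at least $\rho'|U_1|$ edges of $\mathcal G$, with $|U_1|\le u$. For $\delta>0$ the size bound follows from \eqref{rho}, which says that $\alpha-\gamma_1\rho'/(\rho'-1)<\delta$. Since $p_0u\to0$, we get $H^{(0)}(U_1)\ge\rho'|U_1|-p_0|U_1|^2\ge\rho|U_1|$.
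\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Suppose first that $\alpha_\delta\le1/2$. The sets added in the packing step are disjoint and have no dense proper subset. By Lemma \ref{pack}(i), that step ends with $|A|\le2s+2s/c$. By Lemma \ref{pack}(ii), from then on
\begin{equation}\label{sparse}
\text{every }U\subseteq V^*\setminus A\text{ spans at most }m^{\gamma-\zeta}|U|\text{ support entries.}
\end{equation}

\textbf{Step 1 (One round).} Fix $1\le l\le L+1$, and condition on $W'$, the labels and the earlier layers. Then the current set $A$ is fixed; suppose $|A|\le Cs$. The variable $H^{(l)}(v,A)$ is a sum of independent terms bounded by $1$. Its mean $\mu_v$ is nonnegative, and its variance is at most $\mu_v+|A|p_0$. Since $\gamma_1>\max\{0,(\alpha-q)/2\}$, we have
\begin{equation}\label{var}
|A|p_0\log m+\log^2m=o(\lambda^2).
\end{equation}
Bernstein's inequality now gives, with high probability,
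\[|H^{(l)}(v,A)-\mu_v|\le(\mu_v+\lambda)/4\qquad\text{for all }v\in V .\]
An inactive group has $\mu_v=0$ and fails the test $H^{(l)}(v,A)\ge\lambda$. Thus the growing step adds at most $2s$ groups in total, and $|A|=O(s)$ persists. A group with $\mu_v\ge2\lambda$ passes the test.

\textbf{Step 2 (Growing captures $V^*$).} Let $U=V^*\setminus A$ before round $l\le L$. By \eqref{sparse}, at most $2m^{-\zeta/2}|U|$ members of $U$ have more than $m^{\gamma-\zeta/2}$ support entries inside $U$. By \eqref{labels}, every other member has at least $m^{\gamma-o(1)}$ support entries of label $l$ that lead to $A$. For such a group, \eqref{excess} gives $\mu_v\ge m^{g(q)-o(1)}\ge2\lambda$, so it is added. After $L$ rounds,
\[|V^*\setminus A|\le2m\,(2m^{-\zeta/2})^L<1 .\]

\textbf{Step 3 (Cleaning).} Now $A\supseteq V^*$. By \eqref{labels} and \eqref{excess}, every $v\in V^*\setminus A^\circ$ has $\mu_v\ge2\lambda$ in layer $L+1$. Step 1 gives $\hat V=V^*$.

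If $\alpha_\delta>1/2$, then $A=V$, and \eqref{var} holds because $\gamma_1>(1-q)/2$. The same cleaning argument applies.

\textbf{Step 4 (Support).} On the event $\hat V=V^*$, the output thresholds the true block, which has at most $s^2$ entries. The probability of an error in that block is at most
\[2s^2\bar\Phi\big(2\sqrt{\log s}\big)+ss_0\,\bar\Phi\big((1-o(1))\tau-2\sqrt{\log s}\big).\]
The first term is $O(1/\sqrt{\log s})$. If $r>r_e$, the second is $m^{\alpha+\nu-(\sqrt r-\sqrt{2\alpha})^2+o(1)}\to0$. \qed

\section{Proof of the lower bounds}\label{appB}
\subsection{Preliminaries}
For an entry $e$, put $\ell_e=\exp(\tau W_e-\tau^2/2)$ and $\phi_e=\epsilon(\ell_e-1)$. Let $\phi_E=\prod_{e\in E}\phi_e$. For $\kappa\in(1,2]$, define
\[M_\kappa=\E_0(\epsilon\ell_e)^\kappa=m^{\kappa\{\gamma-\alpha'+(\kappa-1)r\}} .\]
The next lemma is an iterated form of the von Bahr--Esseen inequality \cite{vBE}.

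\begin{lemma}\label{moment}
For any real coefficients $c_E$, \ $\E_0\big|\sum_Ec_E\phi_E\big|^\kappa\le\sum_E|c_E|^\kappa(4M_\kappa)^{|E|}$.
\end{lemma}
\begin{proof}
We have $\E_0\phi_e=0$, and $\E_0|\phi_e|^\kappa\le2M_\kappa$ because $|\ell_e-1|\le\max\{\ell_e,1\}$. The derivative $\psi$ of $|x|^\kappa$ satisfies $|\psi(x+y)-\psi(x)|\le2\kappa|y|^{\kappa-1}$. Hence $|x+y|^\kappa\le|x|^\kappa+\psi(x)y+2|y|^\kappa$. If $F$ and $G$ do not involve $W_e$, it follows that
\[\E_0|F+\phi_eG|^\kappa\le\E_0|F|^\kappa+4M_\kappa\E_0|G|^\kappa .\]
Induction on the number of entries finishes the proof.
\end{proof}

\begin{lemma}\label{count}
The number of connected edge sets with $t$ edges and $w$ vertices that contain a given vertex is at most $(4m)^{w-1}\mathrm e^ww^{t-w+1}$.
\end{lemma}
\begin{proof}
There are at most $4^{w-1}$ shapes for a rooted spanning tree, and at most $m^{w-1}$ ways to embed each. The other $j=t-w+1$ edges can be chosen in at most $w^{2j}/j!\le\mathrm e^ww^j$ ways.
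\end{proof}

Suppose $r<r_g(\delta)$. Let $\theta$ attain the maximum in \eqref{thresholds}, and put
\[\kappa=\frac1{1-\theta},\qquad k=\frac1\theta,\qquad\alpha'=\min\{\alpha,\ \theta+(1-\theta)\delta\}.\]
The inequality $r<r_g(\delta)$ reads $\gamma+(\kappa-1)r<\alpha'-(1-\theta)\delta$. In particular $\alpha'>\gamma$. Also $1-\alpha'\ge(1-\theta)(1-\delta)$. Therefore, for some $\zeta>0$,
\begin{equation}\label{key}
M_\kappa=m^{-\delta-2\zeta},\qquad m\pi^\kappa\le m^\delta .
\end{equation}
Put $D=m^{\delta+\zeta}$, so that $DM_\kappa=m^{-\zeta}$.

\subsection{Proof of Theorem \ref{minimax}}
Let $k_0=\lceil m^\gamma/\tau^2\rceil=o(s_0)$. Let $B^0$ be supported on the first $s$ rows and columns, with $B^0_{ij}=\tau$ if $(j-i)\bmod s\in\{0,\dots,k_0\}$ and $B^0_{ij}=0$ otherwise. It has $o(ss_0)$ nonzero entries. It lies in $\Theta$, and so does the array $B^1$ obtained by setting its row $s$ to zero.

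(a) Apply \eqref{key} with $\delta=\alpha$. Then $\alpha'=\alpha$ and $sM_\kappa\to0$. Fix an integer $J$. For $i\in\{s,\dots,s+J-1\}$, modify $B^1$ by setting each of the first $s$ entries of row $i$ to $\tau$ with probability $\epsilon$, independently. With probability tending to one, the result lies in $\Theta$ and row $i$ is active. The likelihood ratio against $B^1$ is $\mathcal L_i=\prod_{j\le s}(1+\phi_{ij})$. Lemma \ref{moment} gives
\[\E_0|\mathcal L_i-1|^\kappa\le(1+4M_\kappa)^s-1\to0 .\]
The $J$ mixtures are thus within $o(1)$ of one law in total variation, while their sets of active groups differ. Any selector has average success probability at most $1/J+o(1)$. Since $J$ is arbitrary, (a) follows.

(b) This is the standard argument; compare \cite{BNST,BMNT}. Add $K=\lfloor ss_0/2\rfloor$ entries equal to $\tau$ to $B^0$, at uniformly chosen empty positions of the $s\times s$ block. The result lies in $\Theta$. The Bayes selector picks the $K$ largest observations among those positions. The smallest added signal is observed as
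\[\big(\sqrt r-\sqrt{\alpha+\nu}+o_P(1)\big)\sqrt{2\log m},\]
and the largest of the $(1-o(1))s^2$ null observations is $(\sqrt{2\alpha}+o_P(1))\sqrt{2\log m}$. If $r<r_e$, the Bayes selector fails with probability tending to one. \qed

\subsection{Proof of Theorem \ref{lowdeg}(a)}
\textbf{Step 1 (An exact expansion).} Let $\chi_v$ indicate that $v$ is marked. Given the marks, the likelihood ratio against $B=0$ is $\prod_{e=(i,j)}(1+\chi_i\chi_j\phi_e)$. Expanding the product gives
\[\E_\Pi(f\mid\chi_v=1)=\sum_F\pi^{|V(F)\setminus\{v\}|}\,\E_0(f\phi_F),\]
where $F$ runs over all edge sets. Split $F$ into its component $E$ containing $v$ and a remainder $F'$. If $F$ has no edge at $v$, take $E=\emptyset$ with the convention $V(E)=\{v\}$. For fixed $E$, the remainder runs over all edge sets that avoid $V(E)$. The sum of $\pi^{|V(F')|}\phi_{F'}$ over these sets, with the empty set contributing $1$, is the likelihood ratio given that no group in $V(E)$ is marked. Hence
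\begin{equation}\label{cluster}
\E_\Pi(f\mid\chi_v=1)=\sum_E\pi^{|V(E)|-1}\,\E_\Pi\big(f\phi_E\mid V(E)\text{ unmarked}\big).
\end{equation}
Given that $V(E)$ is unmarked, the entries in $E$ are pure noise, independent of all other entries. If $|E|>D$, each summand of $f$ omits an entry of $E$, and the term in \eqref{cluster} vanishes. Consequently
\[\E_\Pi(f\mid\chi_v=1)-\E_\Pi(f\mid\chi_v=0)=\E_\Pi(f\Psi),\qquad
\Psi=\sum_{1\le|E|\le D}\frac{\pi^{|V(E)|-1}}{(1-\pi)^{|V(E)|}}\one(V(E)\text{ unmarked})\,\phi_E ,\]
where the sum is over connected $E$ containing $v$.

\textbf{Step 2 (The moment of order $\kappa$).} Given the marks, $\Psi$ involves only pure noise entries. We apply Lemmas \ref{moment} and \ref{count}, and then use $m\pi^\kappa\le D$ and $w\le2D$:
\begin{align*}
\E_\Pi|\Psi|^\kappa&\le\sum_{1\le t\le D}\sum_{w=2}^{t+1}(4m\pi^\kappa)^{w-1}(4\mathrm e)^w\,w^{t-w+1}(4M_\kappa)^t\\
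&\le\sum_{t\ge1}t\,(CDM_\kappa)^t=O(m^{-\zeta}).
\end{align*}
Since $1/\kappa+1/k=1$, H\"older's inequality gives
\begin{equation}\label{holder}
\big|\E_\Pi(f\mid\chi_v=1)-\E_\Pi(f\mid\chi_v=0)\big|\le o(1)\,(\E_\Pi|f|^k)^{1/k}.
\end{equation}

\textbf{Step 3 (The risk).} Suppose $\E_\Pi|f-\chi_v|^k\le\pi$. Then $(\E_\Pi|f|^k)^{1/k}\le2\pi^{1/k}\to0$, so $\E_\Pi(f\mid\chi_v=0)\to0$. By \eqref{holder}, $\E_\Pi(f\mid\chi_v=1)\to0$ as well. Jensen's inequality yields
\[\E_\Pi|f-\chi_v|^k\ge\pi\big|1-\E_\Pi(f\mid\chi_v=1)\big|^k=(1-o(1))\pi .\]
So the lower bound $(1-o(1))\pi$ holds for every $f$. Finally, $\Prob_\Pi(\eta_v\ne\chi_v)=\pi(1-\pi\epsilon)^m=o(\pi)$, and the triangle inequality lets us replace $\chi_v$ by $\eta_v$. \qed

\subsection{Proof of Theorem \ref{lowdeg}(b)}
\textbf{Step 1 (A second exponent for trees).} Put $\kappa_0=1/(1-\alpha')$, so that $m\pi^{\kappa_0}\le1$. We claim that the maximizer $\theta$ can be chosen so that $\kappa_0\le2$ and $M_{\kappa_0}\to0$.

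If $\delta=0$, take $\theta=\theta_0$. Then $\alpha'=\theta$ and $\kappa_0=\kappa$. If $\alpha\le\min\{\sqrt\gamma,1/2\}$, the function maximized in \eqref{thresholds} equals $(1-\theta)(1-\gamma/\theta)_+$ on $(0,\alpha_\delta]$. It is nondecreasing there, because $\alpha_\delta\le\sqrt\gamma$. So we may take $\theta\ge\alpha_\delta$, and then $\alpha'=\alpha$. Moreover $r<r_g(0)=(1-\alpha)(1-\gamma/\alpha)$, which gives $M_{\kappa_0}\to0$.

\textbf{Step 2 (A sum over connected sets).} For a connected edge set $E$, put
\[x_E=\pi^{|V(E)|}\prod_{e\in E}\epsilon\ell_e,\qquad \Gamma=\sum_{\substack{E\text{ connected}\\1\le|E|\le D}}\E_0\min\{x_E,x_E^2\}.\]
We bound $\min\{x,x^2\}$ by $x^{\kappa_0}$ for trees and by $x^\kappa$ otherwise. A connected graph that is not a tree has $w\le t$. Lemma \ref{count}, summed over the $2m$ choices of the given vertex, and \eqref{key} give
\begin{align*}
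\Gamma&\le\sum_{t\ge1}(CM_{\kappa_0})^t+\sum_{t\le D}\sum_{w\le t}C^t(m\pi^\kappa)^ww^{t-w+1}M_\kappa^t\\
&\le o(1)+\sum_{t\ge1}t^2(CDM_\kappa)^t=o(1).
\end{align*}

\textbf{Step 3 (Conditioning).} Let $\mathcal E$ be the event that $B\in\Theta$ and that $x_E\le1$ for all connected $E\subseteq S^*$ with $1\le|E|\le D$. For any edge set $E$, we have $\Prob_\Pi(E\subseteq S^*)=\pi^{|V(E)|}\epsilon^{|E|}$. Given this event, $W_E$ has likelihood ratio $\prod_{e\in E}\ell_e$. For connected $E$ it follows that
\[\Prob_\Pi(E\subseteq S^*,\ x_E>1)=\E_0\,x_E\one(x_E>1).\]
Hence $\Prob_\Pi(\mathcal E^c)\le\Gamma+o(1)\to0$.

\textbf{Step 4 (The comparison).} Write the Hoeffding decomposition under $B=0$ as $f-\E_0f=\sum_{1\le|F|\le D}f_F$. The terms are orthogonal, and $f_F$ is a function of $W_F$ that integrates to zero in each of its variables. The event $\mathcal E$ depends only on $S^*$ and $W_{S^*}$. So configurations with $F\not\subseteq S^*$ contribute nothing to $\E_\Pi(f_F\one_{\mathcal E})$. With $E$ running over the components of $F$,
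\[|\E_\Pi(f_F\one_{\mathcal E})|\le\E_0\Big[|f_F|\prod_Ex_E\one(x_E\le1)\Big]\le(\E_0f_F^2)^{1/2}\prod_E\big(\E_0\min\{x_E,x_E^2\}\big)^{1/2}.\]
Summing over $F$ and using the Cauchy--Schwarz inequality gives
\[\big|\E_\Pi\{(f-\E_0f)\one_{\mathcal E}\}\big|\le\sqrt{(\mathrm e^\Gamma-1)\operatorname{Var}_0f}.\]
Dividing by $\Prob_\Pi(\mathcal E)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{reduction}}
We use an entrywise change of measure, as in \cite{MW,BBH}. Put $c=\alpha-\gamma$. By \eqref{redcond}, we can choose $q$ with
\[\max\{c,\ r+2\sqrt{r(\alpha+\gamma)}\}<q<1-\gamma/\alpha .\]
Then $\alpha q<c<\min\{\alpha,q\}$. Given an instance of $\mathrm{PDS}(\alpha,q,c)$, put $m=\lfloor N/2\rfloor$ and keep the edges between two fixed disjoint sets of $m$ vertices. Write $p_0=N^{-q}$ and $p_1=N^{-c}$.

Let $Q_1$ be $N(\tau,1)$ conditioned to lie below $\tau+\sqrt{2(\alpha+\gamma)\log m}$. Its density relative to $N(0,1)$ is at most
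\[2m^{r+2\sqrt{r(\alpha+\gamma)}}\le1/p_0\]
for large $m$. Thus $Q_0=\{N(0,1)-p_0Q_1\}/(1-p_0)$ is a probability measure. Both laws can be sampled by rejection with acceptance probability at least $1/2$. Replace each edge by a draw from $Q_1$ and each non-edge by a draw from $Q_0$.

An entry with edge probability $p_0$ becomes exactly $N(0,1)$. An entry with edge probability $p_1$ becomes $(1-\epsilon')N(0,1)+\epsilon'Q_1$, where $\epsilon'=(p_1-p_0)/(1-p_0)\sim p_1$. Under the alternative, the expected number of entries drawn from the second component is $O(m^{\alpha+\gamma})$. Replacing $Q_1$ by $N(\tau,1)$ in that component changes the joint law, in total variation, by
\[O(m^{\alpha+\gamma})\,\bar\Phi\big(\sqrt{2(\alpha+\gamma)\log m}\big)=o(1).\]

The null is thus mapped to \eqref{seq} with $B=0$. Up to $o(1)$, the alternative is mapped to \eqref{seq} with a random $B$. By Chernoff bounds, with probability tending to one, this array has about $2^{\alpha-1}m^\alpha$ active rows and as many active columns, each with about $2^{\gamma-1}m^\gamma$ entries equal to $\tau$. It then lies in $\Theta\setminus\{0\}$. Testing whether a successful selector returns a nonempty set would contradict the conjecture. \qed

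\section{Proof of Theorem \ref{gauss}}\label{appC}
We take $\sigma=1$ and identify arrays with vectors.

(a) We use sample splitting as in \cite{NT}. Choose $n_1=o(n)$ with $n_1/(ss_0\log m)\to\infty$. On the first $n_1$ observations, the Lasso with penalty $C\sqrt{(\log p)/n_1}$ satisfies
\[\|\hat\beta-\beta^*\|_2^2\le Css_0(\log p)/n_1=o(1)\]
with high probability \cite{BRT,RWY}. Condition on these observations. Put $\Delta=\beta^*-\hat\beta$ and $\varsigma^2=1+\|\Delta\|_2^2$. On the remaining $n_2$ observations, form
\[R=Y-X\hat\beta\sim N(0,\varsigma^2I_{n_2}),\qquad W=\frac{X^\top R+n_2\hat\beta}{\|R\|_2}.\]
Given $R$, the rows of $X$ are independent with laws $N(R_i\Delta/\varsigma^2,\ I-\Delta\Delta^\top/\varsigma^2)$. Hence
\[W\mid R\ \sim\ N\Big(\frac{n_2}{\|R\|_2}\beta^*+\frac{\|R\|_2^2-n_2\varsigma^2}{\varsigma^2\|R\|_2}\,\Delta,\ \ I-\frac{\Delta\Delta^\top}{\varsigma^2}\Big).\]
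The coefficient of $\Delta$ is $O_P(1)$, and $\|\Delta\|_2\to0$. So this law is within $o_P(1)$ of $N(n_2\beta^*/\|R\|_2,\ I)$ in total variation. Also $n_2/\|R\|_2=(1+o_P(1))\sqrt n$. The proof in Appendix \ref{appA} allows this rescaling of the signal, so Algorithm \ref{alg} applies to $W$.

(b) With probability tending to one, the arrays used for Theorems \ref{minimax} and \ref{reduction} satisfy $\|B\|_2^2\le ss_0\tau^2$. For $\beta^*=B/\sqrt n$ this gives $\sqrt n\|\beta^*\|_2^2\to0$. Given $W$ from \eqref{seq}, draw $Y\sim N(0,I_n)$ and an $n\times p$ standard Gaussian matrix $G$, and set
\[X=\frac{YW^\top}{\|Y\|_2}+\Big(I-\frac{YY^\top}{\|Y\|_2^2}\Big)G .\]
Given $Y$, its rows are independent with laws $N(Y_iB/\|Y\|_2,\ I)$.

In the true regression model, put $\varsigma^2=1+\|\beta^*\|_2^2$. There $Y\sim N(0,\varsigma^2I_n)$, and given $Y$ the rows have laws $N(Y_i\beta^*/\varsigma^2,\ I-\beta^*\beta^{*\top}/\varsigma^2)$. The change in the law of $Y$ and the change in the conditional covariance each cost $O(\sqrt n\|\beta^*\|_2^2)$ in total variation. The conditional means differ in Frobenius norm by
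\[\|B\|_2\,\Big|1-\frac{\|Y\|_2}{\sqrt n\,\varsigma^2}\Big|=O_P\big(\|\beta^*\|_2+\sqrt n\|\beta^*\|_2^3\big)=o_P(1).\]
Thus we can simulate the regression data from $W$ in polynomial time, with total variation error $o(1)$. A selector for the Gaussian design therefore gives one for \eqref{seq} on these instances, and both lower bounds carry over. \qed

\end{document}
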